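\documentclass[11pt]{article}
\usepackage[margin=2.6cm]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{assumption}{Assumption}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}
\newcommand{\ii}{\mathrm{i}}
\newcommand{\bd}{{\partial\Omega}}
\newcommand{\Bras}{B_{\mathrm{RAS}}}
\newcommand{\Bhyb}{B_{\mathrm{hybrid}}}
\newcommand{\Cb}{C_{\mathrm{bdd}}}

\title{Irregular Wavenumbers of Edge Multiscale Coarse Spaces\\ for Helmholtz Problems}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In this work, we study the edge multiscale space based hybrid Schwarz preconditioner (EMs-HS) of Fu, Gong, Li and Wang when the subdomains are not small compared with the wavelength. We first prove a general obstruction for the Helmholtz impedance problem. If a conforming Galerkin space of dimension $m$ depends continuously on the wavenumber $k$, then every interval containing $m+1$ Neumann frequencies contains an \emph{irregular wavenumber}. There the Galerkin problem is singular, or its relative error on the boundary is at least $100\%$ for some datum.

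We then locate irregular wavenumbers of the edge multiscale spaces, extended by continuity at finitely many $k$. We assume multilinear elements on a uniform Cartesian grid of size $h$ and a partition of unity that is polynomial on coarse cubes of side $H$. In the range $k\le\pi/h$, each positive discrete Neumann frequency is followed by an irregular wavenumber within distance $C/H$, with an explicit $C$ independent of $h$ and of the level. At the finest level the coarse problem is exactly singular at these wavenumbers, so the resolution condition $kH\lesssim1$ is sharp in order. For a fixed decomposition, a fixed interval of length $2C/H$ and a large level $\ell$, some wavenumber in the interval gives a singular coarse problem or a coarse projection of norm at least $c2^{\ell}$. In the latter case the error transfer operator of EMs-HS has norm at least $c2^{\ell/2}$, provided the subdomains at the boundary use the finest level.
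\end{abstract}

\section{Introduction}

Two-level Schwarz methods for the Helmholtz equation with a large wavenumber $k$ rely on a coarse space to carry waves across many subdomains. This space has three tasks: (a) it should be small; (b) it should approximate the error left by the local solves; (c) its Galerkin problem should be solvable and stable, although the equation is indefinite. Spaces obtained by gluing local Helmholtz solutions with a partition of unity, an idea that goes back to \cite{MB}, are well suited to (a) and (b). This paper is about (c).

In recent years several coarse spaces have been proved to give wavenumber-independent convergence. They are built from local eigenproblems \cite{HuLi,MASZ}, from the localized orthogonal decomposition \cite{LXZZ}, or from the edge multiscale spaces of \cite{FLCG}; see \cite{GS} for a general framework. The EMs-HS method \cite{FGLW} and its variant \cite{FGLL} use edge multiscale spaces. Their local functions are discrete Helmholtz solutions with piecewise linear boundary data up to a level $\ell$. In these works, (c) is obtained under a resolution condition of the type $kH\lesssim1$ on the coarse scale $H$, typically by the duality argument of Schatz \cite{Schatz}. Under such a condition, and for large enough $\ell$, the bound in \cite{FGLW} for the error transfer operator is proportional to $2^{-\ell/2}$.

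It is natural to ask whether the resolution condition can be traded for a higher level. There are good reasons to hope so. At the finest level, the coarse space of \cite{FGLW} contains the entire error of the one-level step and every discrete solution without volume sources. The boundary is absorbing, so the problem itself has no real resonances. The experiments in \cite{FGLW} also converge on subdomains more than two wavelengths wide. Finally, the known singular finite element matrices for the impedance problem come from specially constructed meshes \cite{BSTV,CFS}, and for a given $k$ almost every mesh gives an invertible matrix \cite{GMS}.

In this work, we show that no level makes the coarse solver safe for all wavenumbers beyond $C/H$. There are three results.
\begin{itemize}
\item Theorem \ref{thm:general} concerns any continuous family of conforming Galerkin spaces on a Lipschitz domain. If the method avoids singularity and errors of $100\%$ throughout an interval of wavenumbers, then its dimension is at least the number of Neumann frequencies in that interval. For an octave $[K,2K]$ this number is of order $K^d$, however well the spaces approximate Helmholtz solutions.
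\item Theorems \ref{thm:location} and \ref{thm:finest} concern edge multiscale spaces on Cartesian grids with a piecewise polynomial partition of unity (Assumption \ref{ass}). At the finest level, the coarse problem is nonsingular for $kH\le c$, but it is singular somewhere in \emph{every} interval of length $C/H$ in $(0,\pi/h]$. For $C/H\le k\le\pi/h$, at least $ck^d$ singular wavenumbers lie below $k$, counted with nullity. The fine grid may resolve the waves arbitrarily well.
\item Theorem \ref{thm:finite} shows, in the same setting and for a fixed decomposition, that enrichment makes the worst case over such an interval deteriorate. Unless the coarse problem is singular somewhere in it, the coarse projection reaches norm $c2^\ell$. If the boundary subdomains use the finest level, the error transfer operator then reaches norm $c2^{\ell/2}$.
\end{itemize}
At finitely many $k$ the edge multiscale space has to be replaced by its limit; see Lemma \ref{lem:cont} and Remark \ref{rem:limit}. The lower bounds assert that bad wavenumbers exist in given intervals. They do not predict failure at a prescribed wavenumber.

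The proofs use the space $W(k)$ of all possible Galerkin errors. The Schatz argument shows that the real part of the Helmholtz form is positive on $W(k)$. We show that the Galerkin method breaks down whenever this real part is degenerate, and we find degeneracies by following the eigenvalues of the Laplacian restricted to $W(k)$. Inertia counts for frequency-dependent matrices are classical in self-adjoint problems, as in the Wittrick--Williams algorithm \cite{WW} and in Friedlander's work on the Dirichlet-to-Neumann map \cite{Fr}. They are related to Galerkin stability for self-adjoint Helmholtz problems in \cite{vBZ}. With a single subdomain, our singular wavenumbers are the Dirichlet frequencies. These are familiar as the irregular frequencies of boundary integral methods \cite{Schenck}, from which we borrow the name. To our knowledge, the obstruction for arbitrary Galerkin spaces with an absorbing boundary is new, as is the localization for overlapping subdomains.

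Section \ref{sec:fem} collects facts on the discretization. Sections \ref{sec:schwarz} and \ref{sec:coarse} describe the preconditioner and its coarse space. The main results are proved in Section \ref{sec:analysis}, and Section \ref{sec:example} gives an example in closed form. All spaces are complex. We write $(\cdot,\cdot)_D$ and $\|\cdot\|_D$ for the $L^2(D)$ inner product and norm, omit $D=\Omega$, and set $\|v\|_{1,k}^2=\|\nabla v\|^2+k^2\|v\|^2$. Operator norms refer to $\|\cdot\|_{1,k}$.

\section{The Helmholtz problem and its discretization}\label{sec:fem}

Let $\Omega\subset\mathbb R^d$ be a bounded Lipschitz domain and let $k>0$. The problem $-\Delta u-k^2u=f$ in $\Omega$, $\partial_nu+\ii ku=g$ on $\bd$, has the sesquilinear form
\[
a(u,v)=s(u,v)+\ii k(u,v)_\bd,\qquad s(u,v)=(\nabla u,\nabla v)-k^2(u,v).
\]
It is well-posed in $H^1(\Omega)$ for every $k>0$ \cite[Proposition 8.1.3]{Melenk}. Moreover $|a(u,v)|\le\Cb\|u\|_{1,k}\|v\|_{1,k}$, where $\Cb$ depends only on $\Omega$ and a positive lower bound for $k$.

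Let $U\subset H^1(\Omega)$ be a closed subspace on which the variational problem is well-posed. We have in mind $H^1(\Omega)$ itself and a fine finite element space. For $g\in L^2(\bd)$, define the primal and adjoint solutions $u_g,z_g\in U$ by
\begin{equation}\label{eq:ug}
a(u_g,v)=(g,v)_\bd,\qquad a(v,z_g)=(v,g)_\bd\qquad\forall v\in U.
\end{equation}
For a finite-dimensional subspace $V_0\subset U$, let $\eta=\eta(k)$ be the smallest constant such that
\begin{equation}\label{eq:eta}
\inf_{v_0\in V_0}\|u_g-v_0\|_{1,k}\le\eta\|g\|_\bd,\qquad
\inf_{v_0\in V_0}\|z_g-v_0\|_{1,k}\le\eta\|g\|_\bd\qquad\forall g\in L^2(\bd).
\end{equation}
If the Galerkin problem on $V_0$ is nonsingular, $Q_0:U\to V_0$ denotes the Galerkin projection, so that $a(u-Q_0u,v_0)=0$ for all $v_0\in V_0$. The \emph{Neumann frequencies} of $U$ are
\[
\kappa_j=\min_{Y\subset U,\ \dim Y=j}\ \max_{0\ne y\in Y}\frac{\|\nabla y\|}{\|y\|},\qquad j=1,2,\dots
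\]

Except in Sections \ref{sec:general} and \ref{sec:example} and in Remark \ref{rem:meshes}, we take $\Omega=(0,1)^d$ with $d\in\{2,3\}$ and $U=V_h$. Here $V_h$ is the continuous multilinear finite element space on the uniform Cartesian grid $\mathcal T_h$ of size $h$, with nodal basis $\{\varphi_x\}$. This is the discretization used in the convergence tests of \cite{FGLW}. For a box $D$, we write $a_D$ for the form $a$ with $\Omega$ replaced by $D$.

\begin{lemma}[Unique solvability]\label{lem:fine}
Let $D$ be a box made of fine cells. For every $k>0$, the form $a_D$ is nonsingular on $V_h|_D$.
\end{lemma}
\begin{proof}
We use the marching argument of \cite{BSTV}. Suppose that $a_D(v,\cdot)=0$. The imaginary part of $a_D(v,v)$ shows that $v=0$ on $\partial D$. If $v\neq0$, choose a node $x$ with $v(x)\ne0$ whose coordinate sum is minimal. Since $x$ is interior, $y=x-h(1,\dots,1)$ is a node of $\overline D$. All nodes in the stencil of $y$ other than $x$ have a smaller coordinate sum than $x$. Hence
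\[
0=a_D(v,\varphi_y)=-v(x)\bigl(dh^{-1}(h/6)^{d-1}+k^2(h/6)^d\bigr),
\]
which is a contradiction.
\end{proof}

We quote two standard facts. The first follows from well-posedness and the regularity of the Neumann problem \cite{JK}. The second follows from the first by the Schatz argument \cite{Schatz}.

\begin{lemma}[Regularity and asymptotic stability]\label{lem:schatz}
Let $D$ be a box and $I\subset(0,\infty)$ a compact interval. There are $C,\tau_0>0$ such that the following holds for $k\in I$.
\begin{enumerate}
\item[(i)] The solution in $H^1(D)$ of the impedance problem on $D$ satisfies $\|u\|_{H^{3/2}(D)}\le C(\|f\|_D+\|g\|_{\partial D})$.
\item[(ii)] Let a finite-dimensional space $Y\subset H^1(D)$ contain the multilinear finite element space of a uniform, shape-regular grid on $D$ of size at most $\tau_0$. Then the Galerkin projection onto $Y$ for $a_D$ exists and is quasi-optimal in $H^1(D)$ with constant $C$.
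\end{enumerate}
\end{lemma}

Finally, we recall the discrete spectrum of a cube $[0,S]^d$ made of fine cells. For $0\le t\le\pi$ and $n\in\{0,\dots,S/h\}^d$, put
\[
F(t)=\Bigl(\frac{6(1-\cos t)}{2+\cos t}\Bigr)^{1/2},\qquad
\sigma_S(n)=\frac1h\Bigl(\sum_{l=1}^dF(\pi n_lh/S)^2\Bigr)^{1/2}.
\]
The nodal interpolants of $\mathsf c_n=\prod_l\cos(\pi n_lx_l/S)$ form a basis of discrete Neumann eigenfunctions, with frequencies $\sigma_S(n)$. The interpolants of $\mathsf s_p=\prod_l\sin(\pi p_lx_l/S)$, $1\le p_l<S/h$, form a basis of discrete Dirichlet eigenfunctions, with frequencies $\sigma_S(p)$. We have
\begin{equation}\label{eq:F}
0\le F'\le\sqrt2,\qquad \sigma_S(n)\ge\pi n_l/S\quad(l=1,\dots,d).
\end{equation}
The first bound follows from $F'(t)^2=27(1+\cos t)/(2(2+\cos t)^3)$, which is largest at $\cos t=-1/2$. The second holds because the one-dimensional Galerkin eigenvalues lie above the exact ones.

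\section{The hybrid Schwarz preconditioner}\label{sec:schwarz}

Let $\mathcal T_H$ be the partition of $\overline\Omega$ into closed cubes of side $H$, each made of fine cells.

\begin{assumption}[Subdomains and partition of unity]\label{ass}
The subdomains $\Omega_1,\dots,\Omega_N$ are open boxes whose closures are unions of cubes of $\mathcal T_H$. Their diameters are at most $C_\Omega H$, and each point lies in at most $\Lambda$ of them. The functions $\chi_i\in V_h$ satisfy
\[
\sum_i\chi_i=1,\qquad 0\le\chi_i\le1,\qquad \operatorname{supp}\chi_i\subset\overline\Omega_i,\qquad |\nabla\chi_i|\le C_G/H.
\]
On each $K\in\mathcal T_H$, the nodal values of each $\chi_i$ are those of a polynomial of total degree at most $r$.
\end{assumption}

For example, $r=d$ for coarse multilinear hat functions and $r=3d$ for tensor products of piecewise cubics. No $\chi_i$ needs to equal one anywhere. We write $\lesssim$ for inequalities whose constants depend only on $d,C_\Omega,\Lambda$ and $C_G$.

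Let $V_{h,i}=V_h|_{\Omega_i}$ and $a_i=a_{\Omega_i}$. Let $V_{h,i}^0$ consist of the functions in $V_{h,i}$ that vanish on all of $\partial\Omega_i$; we extend them by zero. The prolongation $R_i^T:V_{h,i}\to V_h$ keeps the nodal values in $\overline\Omega_i$ and sets the others to zero. The weighted prolongation $\tilde R_i^T$ also multiplies the nodal values by those of $\chi_i$. Thus $\tilde R_i^Tv$ is supported in $\overline\Omega_i$, and
\begin{equation}\label{eq:pou}
\sum_i\tilde R_i^T(v|_{\Omega_i})=v\qquad\forall v\in V_h.
\end{equation}
The stability of nodal interpolation on piecewise polynomials gives
\begin{equation}\label{eq:Rstab}
\|\tilde R_i^Tv\|\lesssim\|v\|_{\Omega_i},\qquad
\|\nabla\tilde R_i^Tv\|\lesssim\|\nabla v\|_{\Omega_i}+H^{-1}\|v\|_{\Omega_i}\qquad\forall v\in V_{h,i}.
\end{equation}

Let $A$ be the operator of $a$ on $V_h$. By Lemma \ref{lem:fine}, for every $k>0$ the operator $A$ is invertible and we can define $Q_i:V_h\to V_{h,i}$ by
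\[
a_i(Q_iv,y)=a(v,R_i^Ty)\qquad\forall y\in V_{h,i}.
\]
The one-level RAS-imp preconditioner is given by $\Bras A=\sum_i\tilde R_i^TQ_i$. EMs-HS follows it with a Galerkin correction in a coarse space $V_{h,0}$, whose operator we denote by $A_0$. If $A_0$ is invertible, the error transfer operator is
\begin{equation}\label{eq:E}
I-\Bhyb A=(I-Q_0)(I-\Bras A).
\end{equation}

\section{Coarse space}\label{sec:coarse}

\subsection{Construction and dependence on the wavenumber}

As in \cite{FGLW}, the local and global discrete Helmholtz harmonic spaces are
\[
V_i^\partial=\{v\in V_{h,i}:a_i(v,y)=0\ \ \forall y\in V_{h,i}^0\},\qquad
V^\partial=\sum_i\tilde R_i^TV_i^\partial.
\]
Divide each side of $\Omega_i$ into $2^\ell$ equal parts, and let $X_{i,\ell}$ be the multilinear finite element space on the resulting grid. We only admit levels $\ell$ for which $X_{i,\ell}\subset V_{h,i}$. We denote the \emph{finest level} by $\ell=\infty$ and set $X_{i,\infty}=V_{h,i}$. The edge space is $E_{i,\ell}=X_{i,\ell}|_{\partial\Omega_i}$. Given a level $\ell_i$ for each subdomain, independent of $k$, the edge multiscale space is
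\begin{equation}\label{eq:V0}
V_{h,0}(k)=\sum_i\tilde R_i^T\{v\in V_i^\partial: v|_{\partial\Omega_i}\in E_{i,\ell_i}\}.
\end{equation}
For equal levels this is the space of \cite{FGLW}, whenever the local Dirichlet problems are uniquely solvable. It is invariant under complex conjugation, and it equals $V^\partial$ if all $\ell_i=\infty$. The convergence theorem of \cite{FGLW} uses the smaller of a level of about $2\log_2k$ and the finest level. For $h\simeq k^{-3/2}$ this is the finest level.

\begin{lemma}[Continuity in $k$]\label{lem:cont}
There are an integer $m$ and a continuous family of $m$-dimensional subspaces of $V_h$, defined for all $k>0$, that agrees with \eqref{eq:V0} except at finitely many $k$.
\end{lemma}
\begin{proof}
The space \eqref{eq:V0} is the image, under a fixed linear map, of the kernel of a matrix whose entries are real polynomials in $k$. Elimination over the field $\mathbb R(k)$ gives vector polynomials $p_1(k),\dots,p_m(k)$ that form a basis of \eqref{eq:V0} for all but finitely many $k$. Divide $p_1\wedge\dots\wedge p_m$ by the greatest common divisor of its entries. The result never vanishes, so it defines a continuous curve in projective space. This curve lies in the Grassmannian, because the Grassmannian is closed.
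\end{proof}

From now on $V_{h,0}(k)$ denotes this continuous family. We call the finitely many modified values of $k$ \emph{exceptional}.

\subsection{Approximation without a resolution condition}

The next estimate holds also at and near the Dirichlet resonances of the subdomains.

\begin{lemma}[Approximation of solutions with boundary sources]\label{lem:eta}
Let Assumption \ref{ass} hold, and let $\eta$ be defined by \eqref{eq:eta} with $U=V_h$ and $V_0=V_{h,0}$. Put $\ell=\min_i\ell_i$.
\begin{enumerate}
\item[(i)] If $\ell=\infty$, then $\eta(k)=0$ for all $k>0$.
\item[(ii)] Let $I\subset(0,\infty)$ be a compact interval. There are $C$ and $\ell_0$, depending only on $I$, the subdomains and the constants in Assumption \ref{ass}, such that for $\ell_0\le\ell<\infty$ and $k\in I$,
\[
\eta(k)\le C2^{-\ell/2},\qquad \|u_g\|_{1,k}\le C\|g\|_\bd.
\]
\end{enumerate}
\end{lemma}
\begin{proof}
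Since $z_g=\overline{u_{\bar g}}$ and the coarse space is invariant under conjugation, it suffices to treat $u=u_g$. By continuity we may assume that $k$ is not exceptional. Equation \eqref{eq:ug} gives $u|_{\Omega_i}\in V_i^\partial$ for every $i$, so (i) follows from \eqref{eq:pou}.

For (ii), put $\tau=2^{-\ell}$. The fine grid and the grids of all $X_{i,\ell_i}$ have size at most $\tau$. Choose $\ell_0$ so large that Lemma \ref{lem:schatz}(ii) applies on $\Omega$ and on every $\Omega_i$. If $u^{\rm ex}\in H^1(\Omega)$ is the exact solution with datum $g$, then
\[
\|u^{\rm ex}\|_{H^{3/2}(\Omega)}\le C\|g\|_\bd,\qquad
\|u^{\rm ex}-u\|_{H^1(\Omega)}\le C\tau^{1/2}\|g\|_\bd.
\]
This gives the bound for $u$.

Let $v_i$ be the Galerkin projection of $u|_{\Omega_i}$ onto $Y_i=X_{i,\ell_i}+V_{h,i}^0$ for the impedance form $a_i$. Its trace lies in $E_{i,\ell_i}$. Also $a_i(v_i,y)=a_i(u,y)=0$ for $y\in V_{h,i}^0$, so $v_i\in V_i^\partial$. Hence $v_0=\sum_i\tilde R_i^Tv_i$ belongs to $V_{h,0}$. By Lemma \ref{lem:schatz}(ii),
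\[
\|u-v_i\|_{H^1(\Omega_i)}\le C\Bigl(\|u-u^{\rm ex}\|_{H^1(\Omega_i)}+\inf_{y\in X_{i,\ell_i}}\|u^{\rm ex}-y\|_{H^1(\Omega_i)}\Bigr)\le C\tau^{1/2}\|g\|_\bd.
\]
Since $u-v_0=\sum_i\tilde R_i^T(u|_{\Omega_i}-v_i)$, the estimate \eqref{eq:Rstab} completes the proof.
\end{proof}

\section{Breakdown analysis}\label{sec:analysis}

We first define irregular wavenumbers for a general Galerkin space and show what goes wrong at them. We then locate them for the edge multiscale spaces, and finally draw the consequences for EMs-HS.

\subsection{Irregular wavenumbers of a Galerkin space}\label{sec:general}

In this subsection $\Omega$ is any bounded Lipschitz domain and $I\subset(0,\infty)$ is an interval. The closed subspace $U\subset H^1(\Omega)$ is such that the problem is well-posed on $U$ for all $k\in I$. The spaces $V_0(k)\subset U$ have dimension $m$ and depend continuously on $k\in I$, in the sense that their orthogonal projections are norm continuous. Set
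\[
W(k)=\{w\in U:a(w,v_0)=0\ \ \forall v_0\in V_0(k)\}.
\]
This space has codimension $m$, and $V_0\cap W$ is the kernel of the Galerkin problem. For $1\le j\le\dim W$, define
\[
\mu_j(k)=\min_{Y\subset W(k),\ \dim Y=j}\ \max_{0\ne y\in Y}\frac{\|\nabla y\|}{\|y\|}.
\]

\begin{definition}
A wavenumber $k$ is \emph{irregular} if $\mu_j(k)=k$ for some $j$. The number of such $j$ is its \emph{multiplicity}. By the min--max principle, the multiplicity is the dimension of
\[
Z(k)=\{w\in W(k):s(w,w')=0\ \ \forall w'\in W(k)\}.
\]
\end{definition}

\begin{lemma}\label{lem:mu}
Each $\mu_j$ is continuous on $I$, and $\kappa_j\le\mu_j(k)\le\kappa_{j+m}$.
\end{lemma}
\begin{proof}
Give $U$ the unweighted $H^1$ inner product. Let $\mathcal A(k)$ represent $a$, and let the compact operator $\mathcal M$ represent the $L^2$ inner product. Then $W(k)=(\mathcal A(k)^*V_0(k))^\perp$. Since $\mathcal A(k)^*$ is injective and continuous in $k$, the orthogonal projection $P(k)$ onto $W(k)$ is norm continuous. The number $(1+\mu_j(k)^2)^{-1}$ is the $j$th largest eigenvalue of $P(k)\mathcal MP(k)$, and is therefore continuous.

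The lower bound follows from $W\subset U$. The upper bound holds because a subspace of $U$ of dimension $j+m$ meets $W$ in dimension at least $j$.
\end{proof}

\begin{proposition}[Breakdown at an irregular wavenumber]\label{prop:break}
\leavevmode
\begin{enumerate}
\item[(i)] Let $k$ be irregular, and suppose that the Galerkin problem on $V_0(k)$ is nonsingular. Then $\eta>0$, and there is a nonzero $g\in L^2(\bd)$ such that
\begin{gather}
\|u_g-Q_0u_g\|_\bd=k^{-1}\|g\|_\bd\ge\|u_g\|_\bd,\label{eq:total}\\
\|u_g-Q_0u_g\|_{1,k}\ge\frac{\|g\|_\bd}{\Cb k\eta},\qquad \|I-Q_0\|\ge\frac1{\Cb k\eta^2}.\label{eq:large}
\end{gather}
\item[(ii)] If $\eta(k)=0$, then $Z(k)=V_0(k)\cap W(k)$. Thus the Galerkin problem is singular if and only if $k$ is irregular, and its nullity is the multiplicity of $k$.
\end{enumerate}
\end{proposition}
\begin{proof}
Let $w\in W$, and let $z$ be the adjoint solution with datum $w|_\bd$. Then $\|w\|_\bd^2=a(w,z-v_0)$ for every $v_0\in V_0$. Hence
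\begin{equation}\label{eq:trace}
\|w\|_\bd\le\Cb\,\eta\,\|w\|_{1,k}\qquad\forall w\in W.
\end{equation}

Now let $w\in Z(k)$. The antilinear functional $s(w,\cdot)$ vanishes on $W$. This space is the common kernel of the functionals $\overline{a(\cdot,v_0)}$, $v_0\in V_0$, which form a finite-dimensional linear space. So there is $u_0\in V_0$ with
\[
s(w,v)=-\overline{a(v,u_0)}=-s(u_0,v)+\ii k(u_0,v)_\bd\qquad\forall v\in U.
\]
Put $u=w+u_0$ and $g=\ii k(u+u_0)|_\bd$. Then
\begin{equation}\label{eq:key}
s(u,v)=\ii k(u_0,v)_\bd\qquad\forall v\in U.
\end{equation}
Adding $\ii k(u,v)_\bd$ to both sides gives $a(u,v)=(g,v)_\bd$, that is, $u=u_g$. Since $s(u,u)$ is real, \eqref{eq:key} with $v=u$ gives $\Re(u_0,u)_\bd=0$. Therefore
\begin{equation}\label{eq:pyth}
\|w\|_\bd^2=\|u-u_0\|_\bd^2=\|u\|_\bd^2+\|u_0\|_\bd^2=\|u+u_0\|_\bd^2=k^{-2}\|g\|_\bd^2.
\end{equation}
If $g=0$, then $u=0$ and $w=-u_0\in V_0\cap W$.

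In case (i) we have $V_0\cap W=\{0\}$, so a nonzero $w\in Z(k)$ gives $g\ne0$. As $u-u_0\in W$, we have $u_0=Q_0u$, and \eqref{eq:pyth} yields \eqref{eq:total}. Together with \eqref{eq:trace}, it shows that $\eta>0$ and gives the first bound in \eqref{eq:large}. Since $w=(I-Q_0)(u-v_0)$ for all $v_0\in V_0$, we also have $\|w\|_{1,k}\le\|I-Q_0\|\,\eta\|g\|_\bd$. This gives the second bound.

In case (ii), every element of $W$ vanishes on $\bd$ by \eqref{eq:trace}. For $w\in Z(k)$, \eqref{eq:pyth} then forces $g=0$, so $w\in V_0\cap W$. Conversely, if $w\in V_0\cap W$ and $w'\in W$, then $s(w',w)=a(w',w)=0$.
\end{proof}

Note that the lower bounds in \eqref{eq:large} increase as the best approximation error $\eta$ decreases.

\begin{theorem}[Irregular wavenumbers of a continuous family]\label{thm:general}
In the setting of this subsection, every interval $[\kappa_j,\kappa_{j+m}]\subset I$ contains an irregular wavenumber. Consequently, suppose that for every $k\in I$ the Galerkin problem is nonsingular and
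\[
k\|u_g-Q_0u_g\|_\bd<\|g\|_\bd\qquad\text{for all nonzero }g\in L^2(\bd).
\]
Then $m\ge\#\{j:\kappa_j\in I\}$.
\end{theorem}
\begin{proof}
By Lemma \ref{lem:mu}, the continuous function $\mu_j(k)-k$ is nonnegative at $\kappa_j$ and nonpositive at $\kappa_{j+m}$, so it has a zero. If $I$ contained $m+1$ Neumann frequencies, it would contain such an interval, and Proposition \ref{prop:break}(i) would contradict the hypothesis.
\end{proof}

\begin{remark}
For $U=H^1(\Omega)$ and $I=[K,2K]$, Weyl's law turns the conclusion into $m\ge cK^d$ for large $K$. This covers bases adapted to $k$, such as linearly independent plane wave bases in the partition of unity method \cite{MB}. It is the same order as the number of unknowns in the quasi-optimal $hp$-methods of \cite{MS}. The theorem uses that the trial and test spaces coincide and that the form is $a$. It does not apply to least squares or discontinuous Galerkin formulations.
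\end{remark}

\subsection{Location of the irregular wavenumbers of $V_{h,0}$}

For edge multiscale spaces, the interval $[\kappa_j,\kappa_{j+m}]$ grows with the level. We remove this dependence by constructing functions of low frequency that are $a$-orthogonal to all of $V^\partial$.

Let $L$ be the stencil of the form $s$, acting on functions on $h\mathbb Z^d$:
\[
(Lv)(x)=\sum_{e\in\{-1,0,1\}^d}\alpha_e\,v(x+he),\qquad \alpha_e=\alpha_{-e}\in\mathbb R.
\]
Thus $(Lv)(x)=s(v,\varphi_x)$ for $v\in V_h$ and each interior node $x$ of $\Omega$. The \emph{depth} of a node $x$ of a cube $K\in\mathcal T_H$ is $\operatorname{dist}(x,\partial K)/h$. The next lemma is a discrete version of the observation behind Almansi's representation of polyharmonic functions \cite{Almansi}.

\begin{lemma}\label{lem:almansi}
Let $t\ge1$, and suppose that $Lv=0$ at all nodes of $K$ of depth at least $t$. If $q$ is a polynomial of total degree at most $r$, then $L^{r+1}(qv)=0$ at all nodes of $K$ of depth at least $t+r$.
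\end{lemma}
\begin{proof}
We use induction on $r$, the case $r=0$ being clear. At nodes of depth at least $t$,
\[
L(qv)(x)=\sum_e\alpha_e\bigl(q(x+he)-q(x)\bigr)v(x+he).
\]
Each difference of $q$ has degree at most $r-1$, and each translate of $v$ is annihilated by $L$ at depth at least $t+1$. By induction, $L^r$ annihilates each summand at depth at least $(t+1)+(r-1)=t+r$. At these nodes $L^r$ only uses values at depth at least $t$, where the displayed identity holds.
\end{proof}

\begin{theorem}[Location of irregular wavenumbers]\label{thm:location}
Let Assumption \ref{ass} hold, let the levels $\ell_i$ be arbitrary, and let $\kappa_j$ be the Neumann frequencies of $V_h$. Put
\[
C_r=\sqrt{2d}\,\pi(2r+1).
\]
If $\kappa_j+C_r/H\le\pi/h$, then the space $V_{h,0}$ satisfies
\begin{equation}\label{eq:sandwich}
\kappa_j\le\mu_j(k)\le\kappa_j+C_r/H\qquad\forall k>0.
\end{equation}
Moreover, the following holds.
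\begin{enumerate}
\item[(i)] For each such $j\ge2$ there is $k_j\in[\kappa_j,\kappa_j+C_r/H]$ with $\mu_j(k_j)=k_j$.
\item[(ii)] Every closed interval of length $2C_r/H$ in $(0,\pi/h]$ contains an irregular wavenumber.
\item[(iii)] For $2C_r/H\le k\le\pi/h$, the number of irregular wavenumbers in $(0,k]$, counted with multiplicity, is at least $\#\{j\ge2:\kappa_j\le k-C_r/H\}\ge c_dk^d$, where $c_d>0$ depends only on $d$.
\end{enumerate}
\end{theorem}
\begin{proof}
Only the upper bound in \eqref{eq:sandwich} needs proof. Write $\sigma=\sigma_H$ and $J=H/h$. By continuity, we may assume that $k$ is not exceptional and differs from all $\sigma(p)$. On each cube we use coordinates in which $K=[0,H]^d$.

\emph{Step 1: local Neumann modes.} The space $V_h$ is a subspace of the broken space $\bigoplus_KV_h|_K$. By the min--max principle, there are at least $j$ pairs $(K,n)$ with $\sigma(n)\le\kappa_j$. For such a pair, \eqref{eq:F} gives $\pi n_l/H\le\kappa_j\le\pi/h-C_r/H$, and hence
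\begin{equation}\label{eq:range}
n_l+2r+1<J\qquad(l=1,\dots,d).
\end{equation}

\emph{Step 2: a trigonometric cut-off.} Let
\[
\omega(x)=\prod_{l=1}^d\ \prod_{t=-r}^{r}\sin\frac{\pi(x_l-th)}H.
\]
In each variable $\pi x_l/H$, this is an odd trigonometric polynomial of degree $2r+1$. Therefore $\omega\,\mathsf c_n$ is a linear combination of the functions $\mathsf s_p$ with $1\le p_l\le n_l+2r+1$. By \eqref{eq:range} these give discrete Dirichlet eigenfunctions of $K$, and by \eqref{eq:F} their frequencies satisfy
\begin{equation}\label{eq:shift}
\sigma(p)\le\sigma(n)+\sqrt d\,\frac{\sqrt2\,\pi(2r+1)}H\le\kappa_j+\frac{C_r}H.
\end{equation}

Let $\psi_{K,n}$ equal $\omega\,\mathsf c_n$ at the nodes of $K$ and zero at all other points of $h\mathbb Z^d$. Define
\[
w_{K,n}=L^r\psi_{K,n}.
\]
The factor $\omega$ vanishes whenever some $x_l$ equals $th$ or $H+th$ with $|t|\le r$. This has two consequences. First, $\psi_{K,n}$ is supported at depth at least $r+1$. So $w_{K,n}$ is supported at depth at least $1$, and it defines a function in $V_h$ that vanishes on $\partial K$ and outside $K$. Second, $\psi_{K,n}$ agrees with $\omega\,\mathsf c_n$ at all grid points within $r$ layers of $K$. So $w_{K,n}=L^r(\omega\,\mathsf c_n)$ at the nodes of $K$.

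\emph{Step 3: dimension and frequency.} On the whole grid,
\[
L\mathsf s_p=b_p(\sigma(p)^2-k^2)\mathsf s_p,\qquad b_p=\prod_{l=1}^d\frac h3\Bigl(2+\cos\frac{\pi p_l}J\Bigr)>0.
\]
Thus $L^r$ multiplies each sine coefficient by a nonzero number. If $\sum_n\beta_nw_{K,n}=0$, all sine coefficients of $\omega\sum_n\beta_n\mathsf c_n$ vanish. This trigonometric polynomial is then identically zero, and so all $\beta_n=0$. Functions from different cubes have supports with disjoint interiors. Hence the $w_{K,n}$ span a space $Y$ of dimension at least $j$. By \eqref{eq:shift} and the orthogonality of the Dirichlet eigenfunctions,
\[
\|\nabla y\|\le(\kappa_j+C_r/H)\|y\|\qquad\forall y\in Y.
\]

\emph{Step 4: orthogonality to the coarse space.} Let $v=\sum_i\tilde R_i^Tv_i$ with $v_i\in V_i^\partial$, and extend all grid functions by zero. If $K\not\subset\overline\Omega_i$, then $\chi_i=0$ on $K$. By Assumption \ref{ass}, at the nodes of $K$ we therefore have $v=\sum_{i:K\subset\overline\Omega_i}q_iv_i$, with polynomials $q_i$ of degree at most $r$. These $v_i$ satisfy $Lv_i=0$ at depth at least $1$. At depth at least $r+1$, the operator $L^{r+1}$ only uses values in $K$, so Lemma \ref{lem:almansi} gives $L^{r+1}v=0$ there. Since $L$ is real and symmetric,
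\[
a(w_{K,n},v)=\sum_xw_{K,n}(x)\overline{(Lv)(x)}=\sum_x\psi_{K,n}(x)\overline{(L^{r+1}v)(x)}=0.
\]
As $V_{h,0}\subset V^\partial$, we obtain $Y\subset W(k)$. This shows that $\mu_j$ is defined and proves \eqref{eq:sandwich}.

\emph{Step 5: counting.} For $j\ge2$ we have $\kappa_j>0$, and (i) follows from \eqref{eq:sandwich} by the intermediate value theorem. The Neumann frequencies $\sigma_1(n_1,0,\dots,0)$ of $\Omega$ run from $0$ to $\sqrt{12}/h>\pi/h$. By \eqref{eq:F}, their gaps are at most $\sqrt2\,\pi\le C_r/H$. So the left half of an interval as in (ii) contains some $\kappa_j>0$, and (i) gives (ii). The first bound in (iii) follows from (i). The second follows from $k-C_r/H\ge k/2\ge\sqrt{2d}\,\pi$ and $\sigma_1(n)\le\sqrt2\,\pi|n|$, by counting the nonzero $n$ with $0\le n_l\le k/(2\sqrt{2d}\,\pi)$.
\end{proof}

\subsection{Consequences for the coarse solver and for $I-\Bhyb A$}

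\begin{theorem}[Singular coarse problems at the finest level]\label{thm:finest}
Let Assumption \ref{ass} hold and let all $\ell_i=\infty$. Then $A_0$ is singular exactly at the irregular wavenumbers, with nullity equal to the multiplicity. In particular:
\begin{enumerate}
\item[(i)] $A_0$ is singular at some point of every closed interval of length $2C_r/H$ in $(0,\pi/h]$.
\item[(ii)] For $2C_r/H\le k\le\pi/h$, the nullities of $A_0$ over $(0,k]$ add up to at least $c_dk^d$.
\end{enumerate}
On the other hand, there is $c_0>0$, depending only on $d,C_\Omega,\Lambda$ and $C_G$, such that $A_0$ is nonsingular for $0<k\le c_0/H$.
\end{theorem}
\begin{proof}
By Lemma \ref{lem:eta}(i) we have $\eta=0$. The characterization, (i) and (ii) then follow from Proposition \ref{prop:break}(ii) and Theorem \ref{thm:location}.

The last assertion uses the duality argument of \cite{FGLW}. Let $k$ be nonexceptional and $w\in W(k)$. Define $z\in V_h$ and $z_i\in V_{h,i}^0$ by
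\[
a(v,z)=(v,w)\quad\forall v\in V_h,\qquad s(v,z_i)=(v,w)\quad\forall v\in V_{h,i}^0.
\]
For small $kH$, the Friedrichs inequality makes the local problems coercive and gives
\[
H^{-1}\|z_i\|+\|\nabla z_i\|\lesssim H\|w\|_{\Omega_i}.
\]
Since $z|_{\Omega_i}-z_i\in V_i^\partial$, identity \eqref{eq:pou} shows that $z-\sum_i\tilde R_i^Tz_i\in V_{h,0}$. By \eqref{eq:Rstab} and finite overlap,
\[
\|w\|^2=a(w,z)=s\Bigl(w,\sum_i\tilde R_i^Tz_i\Bigr)\lesssim H\|w\|_{1,k}\|w\|.
\]
For $c_0$ small this implies $k\|w\|\le\frac12\|w\|_{1,k}$, and so $\mu_1(k)\ge\sqrt3\,k$. By continuity the same bound holds at exceptional values. Hence no $k\le c_0/H$ is irregular.
\end{proof}

\begin{theorem}[Growth with the level]\label{thm:finite}
Let Assumption \ref{ass} hold, and let $I\subset(0,\infty)$ be a compact interval of length at least $2C_r/H$. There are $c>0$ and $\ell_0$, depending on $I$, the subdomains and the constants in Assumption \ref{ass} but not on $h$ or the levels, with the following property. If $\ell=\min_i\ell_i$ satisfies $\ell_0\le\ell<\infty$, then there is $k\in I$ at which either $A_0$ is singular, or
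\begin{equation}\label{eq:Qgrow}
\|I-Q_0\|\ge c\,2^{\ell}\qquad\text{and}\qquad\|Q_0\|\ge c\,2^\ell.
\end{equation}
In the second case, if $\ell_i=\infty$ whenever $\overline\Omega_i$ meets $\bd$, then at the same wavenumber
\begin{equation}\label{eq:Egrow}
\|I-\Bhyb A\|\ge c\,2^{\ell/2}.
\end{equation}
\end{theorem}
\begin{proof}
Since $h\le2^{-\ell}$, the interval lies in $(0,\pi/h]$ once $\ell_0$ is large. By Theorem \ref{thm:location}(ii), it contains an irregular wavenumber $k$. Suppose that $A_0$ is nonsingular there. Take $g$ from Proposition \ref{prop:break}(i) and put $u=u_g$. Then \eqref{eq:large} and Lemma \ref{lem:eta}(ii) give the first bound in \eqref{eq:Qgrow}, as well as
\begin{equation}\label{eq:amp}
\|(I-Q_0)u\|_{1,k}\ge c\,2^{\ell/2}\|u\|_{1,k}.
\end{equation}
Here $u\ne0$ by \eqref{eq:total}. The second bound in \eqref{eq:Qgrow} follows from the triangle inequality, after adjusting $c$ and $\ell_0$.

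Now let the boundary subdomains use the finest level. The local solves satisfy $a_i(Q_iu,y)=(g,R_i^Ty)_\bd$ for $y\in V_{h,i}$. If $\overline\Omega_i$ does not meet $\bd$, the right-hand side vanishes and $Q_iu=0$. Otherwise it vanishes for $y\in V_{h,i}^0$, so that $Q_iu\in V_i^\partial$. Hence $\Bras Au\in V_{h,0}$. If $k$ is exceptional, this inclusion follows by taking a limit in $k$ with $g$ fixed. By \eqref{eq:E},
\[
(I-\Bhyb A)u=(I-Q_0)(u-\Bras Au)=(I-Q_0)u,
\]
and \eqref{eq:Egrow} follows from \eqref{eq:amp}.
\end{proof}

\begin{remark}[Exceptional values]\label{rem:limit}
The breakdown is not caused by the convention adopted after Lemma \ref{lem:cont}. Suppose that a wavenumber $k_*$ found above is exceptional. If $A_0$ is nonsingular at $k_*$, all operators are continuous there, and \eqref{eq:Qgrow}--\eqref{eq:Egrow} hold with $c/2$ at nearby nonexceptional values. If $A_0$ is singular, take $0\ne w\in V_{h,0}(k_*)\cap W(k_*)$. There are $v(k)\in V_{h,0}(k)$ and $w(k)\in W(k)$ that both tend to $w$, and $Q_0(v(k)-w(k))=v(k)$. So for the unmodified spaces \eqref{eq:V0}, $\|Q_0\|\to\infty$ as $k\to k_*$, where $\|Q_0\|=\infty$ if $A_0$ is singular.
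\end{remark}

\begin{remark}[Other meshes and small overlap]\label{rem:meshes}
Lemmas \ref{lem:cont} and \ref{lem:eta}(i) use neither the Cartesian grid nor the polynomial form of $\chi_i$. Consider the finest level for any conforming nodal mesh and any nonnegative nodal partition of unity, on a range of $k$ in which $A$ is invertible. By Theorem \ref{thm:general} and Proposition \ref{prop:break}(ii), $A_0$ is singular somewhere in each interval containing $m+1$ discrete Neumann frequencies.

If some $\chi_i$ equals one on a union $G$ of fine elements, one can say more. Every finite element function supported in $G$ and vanishing on $\partial G$ then lies in $W(k)$, while $W(k)\subset H^1_0(\Omega)$ by \eqref{eq:trace}. Thus $\mu_1(k)$ lies between the lowest discrete Dirichlet frequencies of $\Omega$ and of $G$. If $A$ is invertible between these two numbers, $A_0$ is singular somewhere between them.
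\end{remark}

\begin{remark}[A repair at the finest level]
At the finest level, $I-\Bras A$ maps into $V_{h,0}$, because $v|_{\Omega_i}-Q_iv\in V_i^\partial$. The coarse system in EMs-HS is therefore consistent even when it is singular, and any of its solutions leaves an error $w\in W(k)$. In nodal coordinates $A=A^T$, and $V_{h,0}$ is invariant under conjugation. Hence
\[
0=(I-\Bras A)^TAw=A(I-\Bras^TA)w.
\]
One further sweep with the transposed preconditioner $\Bras^T$ thus returns the exact discrete solution, for every $k>0$.
\end{remark}

\section{An explicit example}\label{sec:example}

The singularity can be checked by hand in a one-dimensional model at the PDE level. Let $\Omega=\Omega_1=\Omega_2=(-\frac12,\frac12)$ and $\chi_{1,2}=\frac12\mp x$. Then
\[
V^\partial=\operatorname{span}\{\cos kx,\ \sin kx,\ x\sin kx,\ x\cos kx\},
\]
which contains every solution of the homogeneous Helmholtz equation. For $\cos(k/2)\ne0$, the even function
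\[
w(x)=x\sin kx-\tfrac12\tan(k/2)\cos kx
\]
belongs to $V^\partial$ and vanishes at both endpoints. It is $a$-orthogonal to the two odd basis functions by symmetry, and to $\cos kx$ by integration by parts. So it is a null vector of the coarse problem exactly when $a(w,w)=0$. Since $w''+k^2w=2k\cos kx$,
\[
a(w,w)=-2k\int_{-1/2}^{1/2}w\cos kx\,\mathrm dx=\frac{k^2\tan(k/2)+k-\sin k}{2k}.
\]
This expression changes sign in every interval $((2n-1)\pi,2n\pi)$, $n\ge1$, with a first zero at $k\approx5.93$. These zeros are neither Dirichlet nor Neumann frequencies of $\Omega$. The absorbing boundary condition does not remove them, because $w$ has zero trace.

\section{Conclusion}

We have shown that a conforming Galerkin space that varies continuously with $k$ has an irregular wavenumber in every interval containing more Neumann frequencies than its dimension. For edge multiscale spaces on Cartesian grids with a piecewise polynomial partition of unity, such wavenumbers occur in every interval of length $2C_r/H$ below $\pi/h$, at every level. At the finest level they make the coarse problem singular. A condition $kH\le C$ can therefore guarantee solvability for all admitted wavenumbers only if $C$ is not too large.

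Several questions remain open. The constant $C_r$ is not optimized, and the convergence tests of \cite{FGLW} lie below the range in which our theorems force a breakdown. The bound \eqref{eq:Egrow} concerns the norm of the error transfer operator; we have not proved a lower bound for its spectral radius or for Krylov iteration counts. Finally, we do not know whether \eqref{eq:Egrow} persists when the boundary subdomains use the same finite level as the interior ones.

\end{document}
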